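\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cond}[1]{\operatorname{cond}\left(#1\right)}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\mach}{\mathbf{u}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\DC}{\mathtt{DeCasteljau}}

\title{Curbed Condition: Asymptotically Optimal Constants and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The standard relative error bound for the de Casteljau algorithm is
proportional to the condition number of evaluation. Hermes proved a far smaller
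bound for the polynomials \(b_0[(1-s)-2^ts]^n\). We sharpen this theorem and
prove a converse, for binary arithmetic that rounds to nearest (ties to even)
without overflow or underflow. Near the root, the constant \(3\) in Hermes's
bound is replaced by an explicit \(C_t\le 5/4\), which is optimal in every degree
as the precision grows. For any other nonzero polynomial with dyadic Bernstein
coefficients, the standard bound is attained near every root in \((0,1)\), up to
a constant depending on the polynomial and the root. Here the precision must be
large and the polynomial is rescaled by a factor arbitrarily close to \(1\). We
also extend Hermes's bound, as a bound on absolute error, to coefficients
satisfying \(b_{j+q}=-2^tb_j\).
\end{abstract}

\tableofcontents

\section{Introduction}

The de Casteljau algorithm is the usual way to evaluate the polynomials of
computer aided geometric design, which are stored by their Bernstein
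coefficients. Its error analysis is due to Mainar and Pe\~na (\cite{MP99}; see
\cite{DMP23} for a survey). For degree \(n\), unit round-off \(\mach\) and
\(s\in[0,1]\), it gives
\begin{equation}\label{general}
\frac{|p(s)-\DC(p,s)|}{|p(s)|}\le\gamma_{3n}\cond{p,s},
\qquad \gamma_k=\frac{k\mach}{1-k\mach}.
\end{equation}

Hermes (\cite{Her18a}) tested this bound on \((1-4s)^5\), \((1-5s)^5\) and
\((1-6s)^5\). It described the first and the last well, but greatly overestimated
the error for the second. That polynomial belongs to the family
\begin{equation}\label{family}
p(s)=b_0\left[(1-s)-2^ts\right]^n,\qquad t\in\Z,
\end{equation}
for which \cite[Theorem 3.1]{Her18a} states that
\begin{equation}\label{hermes}
\frac{|p(s)-\DC(p,s)|}{|p(s)|}\le\left(1+|\phi|\gamma_3\right)^n-1,
\qquad \phi=\frac{(1-s)+2^ts}{(1-s)-2^ts}.
\end{equation}
To first order this is \(3n|\phi|\mach\), although the condition number is
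\(|\phi|^n\). Two questions remain: how large the error really can be for this
family, and whether any other polynomial behaves in the same way near a root.

For the first question, we show that when \(|\phi|\ge3\) the relative error is at
most \(\left(1+C_t(|\phi|+1)\mach\right)^n-1\), where
\begin{equation}\label{constants}
\begin{array}{c|ccccc}
t & t\le-1 & 0 & 1 & 2 & t\ge3\\ \hline
C_t & 1-2^{t-1} & 1 & 5/4 & 55/48 & 5/4-2^{-t-1}
\end{array}
\end{equation}
For each \(t\) and \(n\), no smaller constant works for all \(b_0\) and all large
precisions. For example, near the root of \((1-5s)^5\) the leading term
\(15|\phi|\mach\) becomes \(\frac{275}{48}|\phi|\mach\approx5.73|\phi|\mach\).

For the second, let \(p\ne0\) be any polynomial outside \eqref{family} whose
Bernstein coefficients are dyadic rationals, and let \(s_0\in(0,1)\) be a root of
any multiplicity. We show that in all large precisions the relative error reaches
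\(\kappa\cond{p,s}\mach\) at points arbitrarily near \(s_0\), for multiples
\(cp\) with \(c\) arbitrarily near \(1\). The constant \(\kappa>0\) depends only
on \(p\) and \(s_0\). Since \eqref{hermes} holds for every \(b_0\), this makes
Hermes's sufficient condition a necessary one as well.

We know of no earlier refinement of \eqref{hermes} and no earlier converse.
Compensated algorithms (\cite{JLCS10,Her18b}) gain accuracy by changing the
computation, whereas we study the plain algorithm. Lower bounds in models with
freely chosen rounding errors, such as that of \cite{DDH05}, do not apply here,
because \eqref{hermes} comes from exact relations among those errors.

Several of our tools come from earlier work. The reduction of \eqref{family} to a
scalar recurrence is from \cite{Her18a}. Splitting into cases by exponent, and
building worst cases from significands near \(1\), are familiar from sharp
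analyses such as \cite{BPZ07,GLM14}. We prescribe rounding errors by means of
Kronecker's theorem, in the spirit of the equidistribution results for
discretized linear maps in \cite{Vla15} and \cite[Chapter 9]{Gui16}.

Section~\ref{sec:notation} fixes the arithmetic and collects facts about the
de Casteljau triangle. Section~\ref{sec:bound} gives the optimal bound and an
extension of \eqref{hermes} to a larger class of coefficients.
Section~\ref{sec:converse} proves the converse, and
Section~\ref{sec:implications} draws consequences for the choice of test
problems. Deferred proofs are in Appendix~\ref{sec:details}.

\section{Basic notation and results}\label{sec:notation}

\subsection{Floating Point Arithmetic}

For a precision \(P\ge3\), let \(\mach=2^{-P}\) and
\(\F=\{m2^e: m,e\in\Z,\ |m|\le2^P\}\). The exponent is unrestricted, so there is
no overflow or underflow. The map \(\fl\) rounds to the nearest element of
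\(\F\), with ties to even, and \(\oplus,\ominus,\otimes\) are the rounded
operations. A hat marks a computed quantity. The following facts are standard
(\cite[Chapter 2]{Hig02}).
\begin{enumerate}
\item[(F1)] The map \(\fl\) is monotone, \(\fl(\pm2^ey)=\pm2^e\fl(y)\), and
\(|\fl(y)-y|\le\mach|y|\).
\item[(F2)] Let \(g\) be a power of two. Every multiple of \(g\mach\) in
\([-g,g]\) lies in \(\F\), and every element of \(\F\) of modulus at least
\(g/2\) is a multiple of \(g\mach\). In particular \(|\fl(y)-y|\le g\mach/2\) for
\(|y|\le g\).
\item[(F3)] If \(z\in\F\) and \(|y-z|<\mach|z|/2\), then \(\fl(y)=z\).
\item[(F4)] (Sterbenz) If \(y,z\in\F\) and \(0\le y/2\le z\le2y\), then
\(y\ominus z=y-z\).
\end{enumerate}
Evaluation points \(s\) always lie in \(\F\cap[0,1]\). We put \(r=1-s\) and
\(\widehat r=1\ominus s\). Then \(|\widehat r-r|\le\mach/2\), and
\(\widehat r=r\) if \(s\ge1/2\).

The lower bounds rest on the next lemma. In it and in its applications, limits
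and the symbol \(o(\mach)\) refer to \(P\to\infty\).

\begin{lemma}\label{lem:kronecker}
Let \(y>0\), and let \(\omega,\theta\in\R^N\) depend on \(P\). Suppose that
\(\omega\to\omega^*\), where \(1,\omega^*_1,\dots,\omega^*_N\) are linearly
independent over the rationals. Then there are integers \(m=m(P)\) with
\(m\mach\to y\) and \(\operatorname{dist}(m\omega+\theta,\Z^N)\to0\).
\end{lemma}

\begin{proof}
This is a form of Kronecker's theorem; the deduction is in
Appendix~\ref{sec:details}.
\end{proof}

\subsection{Bernstein Basis and the de Casteljau Triangle}

Let \(B_{j,n}(s)=\binom nj(1-s)^{n-j}s^j\). A polynomial always comes with a
fixed representation \(p=\sum_{j=0}^nb_jB_{j,n}\), \(n\ge1\), and \(n\) in
\eqref{family} is the degree of that representation. Put
\(\widetilde p=\sum_j|b_j|B_{j,n}\) and
\(\cond{p,s}=\widetilde p(s)/|p(s)|\). Starting from
\(b_j^{(n)}=\widehat b_j^{(n)}=b_j\), the exact and computed triangles are
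\begin{equation}\label{triangle}
b_j^{(m)}=r\,b_j^{(m+1)}+s\,b_{j+1}^{(m+1)},\qquad
\widehat b_j^{(m)}=\left(\widehat r\otimes\widehat b_j^{(m+1)}\right)\oplus
\left(s\otimes\widehat b_{j+1}^{(m+1)}\right)
\end{equation}
for \(0\le j\le m<n\), and \(\DC(p,s)=\widehat b_0^{(0)}\).

\begin{theorem}[\cite{MP99}, in the form of {\cite[Theorem 2.2]{Her18a}}]
\label{thm:standard}
If all \(b_j\in\F\) and \(3n\mach<1\), then
\(|p(s)-\DC(p,s)|\le\gamma_{3n}\widetilde p(s)\).
\end{theorem}

Each \(b_j^{(m)}\) is a polynomial in \(s\) of degree at most \(n-m\). Parts (a)
and (b) below are classical properties of the polar form (\cite{Ram89}).

\begin{lemma}\label{lem:triangle}
Let \(p\ne0\) have a root \(s_0\in(0,1)\) of multiplicity \(\mu\), and let
\(0\le m\le n\).
\begin{enumerate}
\item[(a)] We have
\(\sum_jb_j^{(m)}(s)B_{j,m}(z)=\sum_jb_j^{(n-m)}(z)B_{j,n-m}(s)\). For \(z=s\)
both sides equal \(p(s)\).
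\item[(b)] The polynomials \(b_0^{(m)},\dots,b_m^{(m)}\) all vanish at \(s_0\) if
and only if \(m<\mu\).
\item[(c)] None of \(b_0^{(\mu)},\dots,b_\mu^{(\mu)}\) vanishes at \(s_0\). If
\(\mu<n\), no two of them are proportional.
\end{enumerate}
\end{lemma}

\begin{proof}
The computation is given in Appendix~\ref{sec:details}.
\end{proof}

\section{Optimal Bound}\label{sec:bound}

\subsection{The Special Family}

Let \(p\) be as in \eqref{family} with \(0\ne b_0\in\F\), and write
\[
\rho=2^t,\qquad\sigma=\rho s\in\F,\qquad d=r-\sigma,\qquad M=\max(r,\sigma).
\]
Then \(p(s)=b_0d^n\), and \(|\phi|+1=2M/|d|\) if \(d\ne0\). As Hermes observed,
(F1) passes the relation \(b_{j+1}=-\rho b_j\) on to every computed row.
Therefore
\begin{equation}\label{recurrence}
\widehat b_0^{(m)}=\Psi\left(\widehat b_0^{(m+1)}\right),\qquad
\Psi(x)=(\widehat r\otimes x)\ominus(\sigma\otimes x).
\end{equation}
There is a second exact relation, which \eqref{hermes} does not use. Since
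\(rx+\sigma x/\rho=x\) is a floating point number, the errors in the two products
satisfy a congruence. This congruence produces the constants \eqref{constants}.

\begin{lemma}\label{lem:step}
Let \(x\in\F\). Then \(\Psi(x)\) is zero or has the sign of \(dx\), and
\(|\Psi(x)-dx|\le\gamma_3M|x|\). If \(\sigma/2\le r\le2\sigma\), then
\(|\Psi(x)-dx|\le2C_t\mach M|x|\).
\end{lemma}

\begin{proof}
The case \(x=0\) is trivial. Otherwise, by (F1), we may assume that \(x>0\) and
that \(Z=Mx\) lies in \([1,2)\). Since \(\sigma\in\F\), the inequality
\(r\ge\sigma\) implies \(\widehat r\ge\sigma\) and hence \(\Psi(x)\ge0\). The
same holds with all inequalities reversed, which proves the claim about the sign.

Define \(\alpha\) and \(\beta\) by
\[
\widehat r\otimes x=rx+\mach\alpha,\qquad\sigma\otimes x=\sigma x+\mach\beta.
\]
Using \(r+\sigma=2M-|d|\), we get
\[
\mach|\alpha-\beta|\le\left[(2\mach+\mach^2)r+\mach\sigma\right]x
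\le\left[(3\mach+\mach^2)M-\mach|d|\right]x.
\]
After the rounded subtraction, the error is at most
\((1+\mach)\mach|\alpha-\beta|+\mach|d|x\le(1+\mach)(3\mach+\mach^2)Z
\le\gamma_3Z\).

Now suppose that \(\sigma/2\le r\le2\sigma\). By (F1) the same inequalities hold
for \(\widehat r\), and the two rounded products are within a factor \(2\) of
each other. By (F4) their subtraction is exact. So we must show that
\(|\alpha-\beta|\le2C_tZ\).

If \(t<0\), then \(r\le2\sigma\le s\), so \(\widehat r=r\). In general
\(x=rx+\sigma x/\rho\le(1+1/\rho)Z\). Hence \(|\widehat r-r|x\le\mach\eta\),
where
\[
\eta=0\quad(t<0),\qquad\eta=\frac{\rho+1}{2\rho}Z\quad(t\ge0).
\]
We claim that
\begin{equation}\label{box}
|\alpha|\le1+\eta,\qquad|\beta|\le1.
\end{equation}
This follows from (F2) unless \(\widehat rx>2\). In that event
\(rx<2<\widehat rx<2+2\mach\), so \(\widehat r\otimes x=2\) and
\(|\alpha|\le\eta\). All constraints on \((\alpha,\beta)\) used below are
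invariant under a change of sign of both. It is therefore enough to bound
\(\alpha-\beta\) from above.

\medskip\noindent\emph{Case 1: \(\widehat rx<1\) or \(\sigma x<1\).}
By (F2), \(|\alpha|\le\alpha_0+\eta\) and \(|\beta|\le\beta_0\) with
\(\{\alpha_0,\beta_0\}=\{1/2,1\}\). So \(\alpha-\beta\le3/2+\eta\). For \(t<0\)
this is \(3/2\le2C_tZ\), and for \(t\ge1\) it is at most \(9Z/4\le2C_tZ\).

For \(t=0\), the numbers \(x\), \(\widehat rx\) and \(\sigma x\) are all at least
\(1/2\). By (F2),
\(N=\alpha+\beta=[(\widehat r\otimes x)+(\sigma\otimes x)-x]/\mach\) is an
integer. If \(N\le2-2\beta_0\), then \(\alpha-\beta=N-2\beta\le2\). Otherwise
\(N\ge3-2\beta_0=2\alpha_0\), and \(\alpha-\beta=2\alpha-N\le2\eta=2Z\).

\medskip\noindent\emph{Case 2: \(\widehat rx\ge1\) and \(\sigma x\ge1\).}
Now \(x\), \(\widehat r\otimes x\) and \(\sigma\otimes x\) lie in \(2\mach\Z\),
and
\(\mach(\rho\alpha+\beta)=\rho(\widehat r\otimes x)+(\sigma\otimes x)-\rho x\).
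It follows that
\begin{equation}\label{parity}
N=\begin{cases}\rho\alpha+\beta&(t\ge0)\\ \alpha+\beta/\rho&(t<0)\end{cases}
\qquad\text{is an even integer.}
\end{equation}
Let \(t<0\), so that \(1/\rho\) is even. If \(N\le-1/\rho\), then \(\alpha\le0\)
and \(\alpha-\beta\le1\). Otherwise \(N\ge2-1/\rho\), and
\(\alpha-\beta=(1+\rho)\alpha-\rho N\le2-\rho=2C_t\).

For \(t\ge0\), eliminating \(\alpha\) or \(\beta\) and using \eqref{box} gives
\begin{equation}\label{two-bounds}
\alpha-\beta\le1+\frac{N+1}{\rho},\qquad
\alpha-\beta\le(1+\rho)(1+\eta)-N.
\end{equation}
For \(t=0\), these bounds give \(2\) when \(N\le0\) and \(2Z\) when \(N\ge2\).
For \(t=1\), they give \(5/2\) when \(N\le2\) and \(9Z/4-1\) when \(N\ge4\). All
four values are at most \(2C_tZ\).

Finally let \(t\ge2\), so that \(3\rho/2\) is even. If \(N\le3\rho/2-2\), then
\(\alpha-\beta\le5/2-1/\rho\). If \(N\ge3\rho/2\), then \eqref{box} and the second
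bound in \eqref{two-bounds} give
\[
\frac{\alpha-\beta}{Z}\le\min\left\{\frac2Z+\frac{\rho+1}{2\rho},\
\frac{(\rho+1)^2}{2\rho}-\frac{\rho-2}{2Z}\right\}.
\]
The first expression decreases with \(Z\), the second increases, and they agree
at \(Z=(\rho+2)/(\rho+1)\). So for every \(N\),
\[
\frac{\alpha-\beta}{Z}\le\max\left\{\frac52-\frac1\rho,\
\left(\frac52+\frac1\rho\right)\frac{\rho+1}{\rho+2}\right\}.
\]
The first entry minus the second has the sign of \(\rho-6\). The maximum is thus
\(55/24\) for \(t=2\) and \(5/2-1/\rho\) for \(t\ge3\). In both cases it equals
\(2C_t\).
\end{proof}

\begin{theorem}\label{thm:main}
Let \(p(s)=b_0[(1-s)-2^ts]^n\) with \(b_0\in\F\) and \(t\in\Z\), and let
\(s\in\F\cap[0,1]\) with \(p(s)\ne0\). Then \(\DC(p,s)\) is zero or has the sign
of \(p(s)\), and
\begin{equation}\label{main}
\frac{|p(s)-\DC(p,s)|}{|p(s)|}\le
\begin{cases}
\left(1+\frac12(|\phi|+1)\gamma_3\right)^n-1&\text{always,}\\[2pt]
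\left(1+C_t(|\phi|+1)\mach\right)^n-1&\text{if }|\phi|\ge3.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The condition \(|\phi|\ge3\) is equivalent to \(\sigma/2\le r\le2\sigma\). By
Lemma~\ref{lem:step}, each step of \eqref{recurrence} multiplies its input by
\(d(1+\epsilon_m)\), where \(1+\epsilon_m\ge0\) and \(|\epsilon_m|\) is at most
\(\gamma_3M/|d|\) or \(2C_t\mach M/|d|\), respectively. Multiply the \(n\)
factors and use \(2M/|d|=|\phi|+1\).
\end{proof}

The first bound in \eqref{main} is strictly smaller than \eqref{hermes} for
\(0<s<1\), because \(|\phi|>1\) there. The constant in the second cannot be
lowered, even for a single degree or arbitrarily close to the root.

\begin{theorem}\label{thm:sharp}
Fix \(t\in\Z\), \(n\ge1\), \(\Phi\ge3\) and \(0<C<C_t\). For every sufficiently
large \(P\) there are \(b_0\in\F\) and \(s\in\F\cap(0,1)\) such that the
polynomial \eqref{family} satisfies \(p(s)\ne0\), \(|\phi|\ge\Phi\) and
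\[
\frac{|p(s)-\DC(p,s)|}{|p(s)|}>\left(1+C(|\phi|+1)\mach\right)^n-1.
\]
\end{theorem}

\begin{proof}
Appendix~\ref{sec:details} constructs inputs for which all \(n\) steps are nearly
extremal in Lemma~\ref{lem:step}.
\end{proof}

\subsection{Longer Periods}

The computed rows also inherit a relation between coefficients that are \(q\)
places apart. The rounding errors then stay in a space of dimension \(q\), on
which we can compute the norm of one step.

\begin{theorem}\label{thm:period}
Let \(1\le q\le n\) and \(t\in\Z\). Suppose that \(b_0,\dots,b_n\in\F\) satisfy
\(b_{j+q}=-2^tb_j\) for \(0\le j\le n-q\). For \(s\in\F\cap[0,1]\) put
\[
\sigma=2^{t/q}s,\qquad\lambda=\left|r+e^{i\pi/q}\sigma\right|,\qquad
V=\Big(\sum_{j=0}^{q-1}2^{-2tj/q}b_j^2\Big)^{1/2}.
\]
Then
\begin{equation}\label{period}
|p(s)-\DC(p,s)|\le V\left[\left(\lambda+\gamma_3(r+\sigma)\right)^n
-\lambda^n\right].
\end{equation}
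\end{theorem}

\begin{proof}
Extend \((b_j)\) to all \(j\ge0\) by the given relation, and apply
\eqref{triangle} to infinite rows. This leaves the original triangle unchanged.
By (F1), every row, exact or computed, satisfies the relation. Let
\(v_k=(2^{-tj/q}b_j^{(n-k)})_{j=0}^{q-1}\), and define \(\widehat v_k\) in the
same way. With \(U(a_0,\dots,a_{q-1})=(a_1,\dots,a_{q-1},-a_0)\), we have
\[
v_{k+1}=(r+\sigma U)v_k,\qquad
\widehat v_{k+1}=(r+\sigma U)\widehat v_k+e_k.
\]
Each term in \eqref{triangle} undergoes at most three roundings, so
\(|e_k|\le\gamma_3(r|\widehat v_k|+\sigma|U\widehat v_k|)\) componentwise. The
matrix \(U\) is orthogonal and its eigenvalues are the \(q\)th roots of \(-1\).
Hence \(\|r+\sigma U\|_2=\lambda\), and \(D_k=\|\widehat v_k-v_k\|_2\) satisfies
\[
D_0=0,\qquad D_{k+1}\le\lambda D_k+\gamma_3(r+\sigma)(\lambda^kV+D_k).
\]
Induction gives \(D_k\le V[(\lambda+\gamma_3(r+\sigma))^k-\lambda^k]\), and the
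error in the result is at most \(D_n\).
\end{proof}

For \(q=1\), dividing \eqref{period} by \(|p(s)|\) gives \eqref{hermes}. For an
example with \(q=2\), take the coefficients \(1,0,-1,0,\dots\), so that
\(p(s)=\operatorname{Re}\,[(1-s)+is]^n\) and
\(\widetilde p(s)=\frac12[1+(1-2s)^n]\). As \(s\to1/2\), the first order term of
Theorem~\ref{thm:standard} tends to \(\frac32n\mach\), while that of
\eqref{period} tends to \(3\sqrt2\,n2^{-n/2}\mach\). The gain is exponential in
the degree, but for a fixed degree it is bounded. The next section shows that an
unbounded gain near a root, uniformly under rescaling, requires \eqref{family}.

\section{Converse}\label{sec:converse}

Near a root, the rows of the triangle have ordinary size up to some step, and are
small after it. Rounding errors made after that step are negligible. We show
that, outside \eqref{family}, a suitable rescaling of \(p\) stops the errors
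present at that step from cancelling. Rescaling changes neither the roots nor the
condition number.

\begin{theorem}\label{thm:converse}
Let \(p\ne0\) have dyadic rational Bernstein coefficients and a root
\(s_0\in(0,1)\), and suppose that \(p\) is not of the form \eqref{family}. There
is \(\kappa=\kappa(p,s_0)>0\) with the following property. For every
\(\varepsilon>0\) and every sufficiently large \(P\), there are
\(c\in(1,1+\varepsilon)\) and \(s\in\F\cap(0,1)\) such that all \(cb_j\in\F\),
\(|s-s_0|<\varepsilon\), \(p(s)\ne0\) and
\begin{equation}\label{lower}
\frac{|cp(s)-\DC(cp,s)|}{|cp(s)|}\ge\kappa\cond{p,s}\mach.
\end{equation}
If \(s_0\) has multiplicity \(n\ge2\), one can take \(\kappa=2^{-n}\).
\end{theorem}

\begin{proof}
After multiplying by a power of two, we may assume that all \(b_j\) are integers.
Let \(\mu\) be the multiplicity of \(s_0\), and put \(k=n-\mu\) and
\(r_0=1-s_0\). Regard the entries of the exact triangle of \(p\) as elements of
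\(\Z[X]\), and write
\[
x_j=b_j^{(\mu)},\qquad y_j=b_j^{(\mu-1)},\qquad w_j=B_{j,\mu-1}(s_0),\qquad
Q=\sum_{j=0}^{\mu-1}w_jy_j.
\]
By Lemma~\ref{lem:triangle}, \(y_j(s_0)=0\) and
\(r_0x_j(s_0)=-s_0x_{j+1}(s_0)\ne0\) for \(0\le j<\mu\). Define powers of two
\(g_j\) by
\[
g_j/2\le r_0|x_j(s_0)|<g_j\qquad(0\le j<\mu).
\]
Fix a power of two \(L>2\max_j|b_j|\). It is a multiple of every \(g_j\).

Given \(\varepsilon\), which we may take below \(1\), choose a compact interval
\(I\subset(1,1+\varepsilon)\) of positive length such that
\(g_j/2<c\,r_0|x_j(s_0)|<g_j\) for all \(c\in I\) and all \(j<\mu\). Call \(c\)
\emph{admissible} if \(c\in I\cap L\mach\Z\). In that case all \(cb_j\in\F\), by
(F2). Next choose a small \(\delta\in(0,\varepsilon)\) and a transcendental
\(s_*\in(0,1)\) with \(|s_*-s_0|<\delta\). Finally let \(P\) be large and put
\(s=\mach\lfloor s_*/\mach\rfloor\). Then \(s\in\F\), \(\widehat r=r\),
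\(|s-s_0|<\delta\), \(\mach<\delta\) and \(p(s)\ne0\). The constants implied by
\(\mathcal O\) below depend only on \(p\) and \(s_0\).

For admissible \(c\), let \(\widehat x_j\) and \(\widehat y_j\) be the entries of
rows \(\mu\) and \(\mu-1\) computed for \(cp\). Theorem~\ref{thm:standard},
applied to subtriangles, gives
\begin{equation}\label{rows}
\widehat x_j=cx_j(s)+\bigO{\mach},\qquad
\widehat y_j=cy_j(s)+\bigO{\mach}.
\end{equation}
If \(\delta\) is small enough, the products \(r\widehat x_j\) and
\(s\widehat x_{j+1}\) have opposite signs and moduli in \((g_j/2,g_j)\). So each
is rounded to a nearest multiple of \(g_j\mach\), the rounded products are added
exactly, and \(\widehat y_j\in g_j\mach\Z\). Since \(\widehat y_j=\bigO{\delta}\),
the remaining steps return
\(\sum_j\widehat y_jB_{j,\mu-1}(s)+\bigO{\delta\mach}\). Put
\(S(c)=\sum_jw_j\widehat y_j\). By Lemma~\ref{lem:triangle}(a) and \eqref{rows},
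the error \(\mathcal E(c)=\DC(cp,s)-cp(s)\) satisfies
\begin{equation}\label{key}
\mathcal E(c)=\sum_j\left(\widehat y_j-cy_j(s)\right)B_{j,\mu-1}(s)
+\bigO{\delta\mach}=S(c)-cQ(s)+\bigO{\delta\mach}.
\end{equation}
We will find \(J>0\), depending only on \(p\) and \(s_0\), and an admissible
\(c\) with
\begin{equation}\label{goal}
|\mathcal E(c)|\ge\left(J/2-\bigO{\delta}\right)\mach.
\end{equation}
Since \(c\widetilde p(s)\le L\), this gives \eqref{lower} with \(\kappa=J/(4L)\)
once \(\delta\) is small.

\medskip\noindent\emph{Case 1: \(Q\) is not the zero polynomial.}
The coefficients of \(Q\) are algebraic, so \(Q(s_*)\ne0\). By \eqref{rows},
\(S(c)=cQ(s)+\bigO{\mach}\). For large \(P\), the function \(S\) therefore takes
different values at the smallest and the largest admissible \(c\). So there are
consecutive admissible values \(c\) and \(c'=c+L\mach\) with \(S(c')\ne S(c)\).

In passing from \(c\) to \(c'\), each \(\widehat y_j\) changes by a multiple of
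\(g_j\mach\) that is \(\bigO{\mach}\). Thus \((S(c')-S(c))/\mach\) belongs to a
finite set that depends only on \(p\) and \(s_0\). Let \(J\) be the least modulus
of a nonzero element of this set. As \(Q(s_0)=0\), we have
\(Q(s)=\bigO{\delta}\). So \eqref{key} gives
\(|\mathcal E(c')-\mathcal E(c)|\ge(J-\bigO{\delta})\mach\), and one of \(c\) and
\(c'\) satisfies \eqref{goal}.

\medskip\noindent\emph{Case 2: \(Q=0\).}
By Lemma~\ref{lem:triangle}(a), \(Q=\sum_jb_j^{(k+1)}(s_0)B_{j,k+1}\). By part
(b), this case occurs exactly when \(\mu\ge k+2\).

For \(\tau=(\tau_0,\dots,\tau_k)\in\R^{k+1}\) and \(f=\sum_{i\le k}f_iX^i\), put
\(T(f)=\sum_if_i\tau_i\). Call a real number a \emph{tie} if it is an odd
multiple of some \(g_j/2\). The ties form a closed discrete set. Call \(\tau\)
\emph{regular} if no \(T(x_j)\) is a tie. Let \(R_j\) denote rounding to the
nearest multiple of \(g_j\), and for regular \(\tau\) define
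\begin{equation}\label{H}
H(\tau)=\sum_{j=0}^{\mu-1}w_j\left[R_j(T(x_{j+1}))-R_j(T(x_j))\right].
\end{equation}
By \eqref{key}, the following two claims imply \eqref{goal}.
\begin{enumerate}
\item[(A)] Let \(\tau\) be regular, with \(\tau_0,\dots,\tau_{k-1}\) sufficiently
small in terms of \(p\) and \(s_*\). Then for every large \(P\), some admissible
\(c\) has \(S(c)=\mach H(\tau)\).
\item[(B)] There is \(J=J(p,s_0)>0\) such that \(|H(\tau)|\ge J/2\) for some
regular vectors \(\tau\) with \(\tau_0,\dots,\tau_{k-1}\) arbitrarily small.
\end{enumerate}

\noindent\emph{Proof of (A).}
Fix \(c_*\) in the interior of \(I\). Apply Lemma~\ref{lem:kronecker} with
\(\omega=(s,s^2,\dots,s^{k+1})\) and \(c=mL\mach\). It gives admissible
\(c\to c_*\) and numbers \(z_i\in L\mach\Z\) with \(z_0=c\) and
\[
z_i=cs^i-\mach\sum_{l<i}s^{i-1-l}\tau_l+o(\mach)\qquad(1\le i\le k+1).
\]
Thus \(sz_i=z_{i+1}+\mach\tau_i+o(\mach)\) for \(i\le k\). Define a linear
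functional on real polynomials of degree at most \(k+1\) by
\(\Lambda(X^i)=z_i\). Then \(\Lambda(f)\to c_*f(s_*)\), and for \(\deg f\le k\),
\begin{equation}\label{shift}
s\Lambda(f)=\Lambda(Xf)+\mach T(f)+o(\mach),\qquad
r\Lambda(f)=\Lambda((1-X)f)-\mach T(f)+o(\mach).
\end{equation}
Let \(f=b_j^{(m)}\) with \(m\ge\mu\). The numbers \(\Lambda(f)\),
\(\Lambda(Xf)\) and \(\Lambda((1-X)f)\) are multiples of \(L\mach\), and for
large \(P\) their moduli are below \(L\). So they lie in \(\F\).

If \(m>\mu\), then \(\deg f<k\), and \(T(f)\) involves only
\(\tau_0,\dots,\tau_{k-1}\). If also \(f\ne0\), then \(f(s_*)\ne0\). The
smallness we require is that \(|T(f)|<\frac12\min(s_*,1-s_*)|f(s_*)|\) for these
finitely many \(f\). By \eqref{shift} and (F3), for large \(P\),
\[
s\otimes\Lambda(f)=\Lambda(Xf),\qquad r\otimes\Lambda(f)=\Lambda((1-X)f).
\]
These identities also hold for \(f=0\). Starting from \(cb_j=\Lambda(b_j)\),
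downward induction on \(m\) now shows that the computed entries in rows
\(m\ge\mu\) are exactly \(\Lambda(b_j^{(m)})\). Each addition in this induction
is exact because its result lies in \(\F\). In particular
\(\widehat x_j=\Lambda(x_j)\).

At the next step the products are rounded to \(g_j\mach\Z\), which contains
\(L\mach\Z\). Since \(\tau\) is regular, \eqref{shift} gives, for large \(P\),
\[
\widehat y_j=\Lambda(y_j)+\mach\left[R_j(T(x_{j+1}))-R_j(T(x_j))\right].
\]
Hence \(S(c)=\Lambda(Q)+\mach H(\tau)=\mach H(\tau)\).

\medskip\noindent\emph{Proof of (B) for \(k=0\).}
Here \(x_j=b_j=b_0(-\rho)^j\), where \(\rho=r_0/s_0\) is rational. Since \(p\) is
not of the form \eqref{family}, \(\rho\) is not an integer power of two. Being
rational, neither is \(\rho^i\) for any integer \(i\ne0\). The \(n\) numbers
\(\max(|b_j|,|b_{j+1}|)/g_j\) are therefore distinct, and
\(|b_j|\ne|b_{j+1}|\). So among the \(2n\) numbers \(|b_j|/g_j\) and
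\(|b_{j+1}|/g_j\), the largest, say \(A\), occurs only once. For \(\tau_0\)
slightly above \(1/(2A)\), exactly one of the \(2n\) rounded values in \eqref{H}
is nonzero, and \(|H(\tau)|=w_jg_j\) for the corresponding \(j\). This proves
(B). Moreover, for all \(c\in I\),
\[
w_jg_j>c\,w_jr_0|b_j|=c\binom{n-1}{j}r_0^n|b_0|\ge2^{-n}c\,\widetilde p(s_0).
\]
As \(I\) is compact and \(\delta\) is chosen after \(I\), claim (A) and
\eqref{key} also give the last assertion of the theorem.

\medskip\noindent\emph{Proof of (B) for \(k\ge1\).}
Let \(\ell_j\) be the coefficient of \(X^k\) in \(x_j\), which is the forward
difference \(\Delta^kb_j\). The derivative
\(p^{(k)}=\frac{n!}{\mu!}\sum_j\ell_jB_{j,\mu}\) vanishes at \(s_0\) but not
identically, because \(k<\mu\). So at least two of the \(\ell_j\) are nonzero,
and we can fix an index \(j\ne\mu s_0\) with \(\ell_j\ne0\).

Put \(w_{-1}=w_\mu=0\) and regroup \eqref{H} as
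\[
H(\tau)=\sum_{i=0}^{\mu}H_i(T(x_i)),\qquad H_i=w_{i-1}R_{i-1}-w_iR_i,
\]
omitting the two terms with zero weight. For \(0<i<\mu\) we have
\(w_i/w_{i-1}=(\mu-i)s_0/(ir_0)\), which equals \(1\) only if \(i=\mu s_0\).
Hence \(w_{j-1}\ne w_j\), also when \(j\) is \(0\) or \(\mu\). The step function
\(H_j(v)=(w_{j-1}-w_j)v+\bigO{1}\) is not constant, so it has a jump of some size
\(J>0\) at some tie \(v_0\).

The hyperplane \(\{\tau:T(x_j)=v_0\}\) contains the point
\((0,\dots,0,v_0/\ell_j)\). For \(i\ne j\), the function \(T(x_i)\) is not
constant on this hyperplane, because \(x_i\) is not proportional to \(x_j\) by
Lemma~\ref{lem:triangle}(c). Arbitrarily near that point, the hyperplane
therefore contains points at which no \(T(x_i)\) with \(i\ne j\) is a tie. Move
such a point slightly to either side of the hyperplane. This gives two regular
vectors at which only the term \(H_j\) differs, and it differs by \(J\). One of
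the two has \(|H|\ge J/2\).
\end{proof}

To state the resulting characterization, say that \(p\) is \emph{curbed} at
\(s_0\) if
\[
\lim_{\varepsilon\to0}\ \limsup_{P\to\infty}\ \sup_{c,s}\
\frac{|cp(s)-\DC(cp,s)|}{\mach\,c\,\widetilde p(s)}=0.
\]
The supremum is over \(c\in[1,1+\varepsilon]\) with all \(cb_j\in\F\), and over
\(s\in\F\cap(0,1)\) with \(|s-s_0|\le\varepsilon\).

\begin{corollary}\label{cor:iff}
Let \(n\ge2\), and let \(p\ne0\) have dyadic rational Bernstein coefficients and
a root \(s_0\in(0,1)\). Then \(p\) is curbed at \(s_0\) if and only if it is of
the form \eqref{family}.
\end{corollary}

\begin{proof}
For \eqref{family}, the bound \eqref{period} with \(q=1\) shows that the upper
limit in \(P\) is \(\bigO{\varepsilon^{n-1}}\). For any other \(p\) it is at
least \(\kappa\), by Theorem~\ref{thm:converse}.
\end{proof}

The factor \(c\) cannot be removed from Theorem~\ref{thm:converse} as stated.
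Take \(p(s)=(1-s)-3s\) with \(n=1\), and \(s\in\F\cap[1/6,1/3]\). Then
\(s=m\mach/4\) for an integer \(m\). The numbers \(1-s\) and \(3s\) lie in
\([1/2,1]\) and differ by \(1-m\mach\in\mach\Z\). They fall halfway between
elements of \(\F\) only if \(m\equiv2\pmod4\), and then their difference is in
\(2\mach\Z\). So they always receive the same rounding error, and \(p(s)\) is
computed exactly.

Nor can \(\kappa\) be an absolute constant. For \(n\equiv2\pmod4\), the example
after Theorem~\ref{thm:period} has a root at \(1/2\), where \eqref{period} forces
\(\kappa\le6\sqrt2\,n2^{-n/2}\).

\section{Implications}\label{sec:implications}

Delgado and Pe\~na (\cite{DP15}) used \(h(s)=(s-1/2)^{20}\) to compare evaluation
algorithms. Hermes pointed out that \(h\) belongs to \eqref{family}, with
\(t=0\), and so favors the de Casteljau algorithm. Theorem~\ref{thm:main} lowers
the first order bound for \(h\) on \([1/3,2/3]\) from \(60|\phi|\mach\) to
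\(20(|\phi|+1)\mach\). It also shows that the computed value is never negative on
\([0,1]\).

Corollary~\ref{cor:iff} shows how isolated such test problems are. The polynomial
\((s-1)(2s-1)^3\) of \cite{Her18b} has a factor in the family, but it is not
curbed at \(1/2\). Even \(21h\) is not curbed once it is written in the Bernstein
basis of degree \(21\), so the property depends on the representation. For the
two remaining examples of \cite{Her18a}, \((1-4s)^5\) and \((1-6s)^5\),
Theorem~\ref{thm:converse} holds with \(\kappa=1/32\). To keep polynomials that
are curbed at a root out of a test set with dyadic coefficients, it is enough to
check that the ratios \(b_{j+1}/b_j\) are not all equal to the same \(-2^t\). In
high degree, the coefficient patterns of Theorem~\ref{thm:period} should be
avoided too.

Our upper bounds hold in every precision \(P\ge3\). Theorems~\ref{thm:sharp}
and~\ref{thm:converse} hold for all large \(P\), and their proofs give no
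explicit threshold. They do not identify the worst inputs in a particular format
such as double precision.

\appendix

\section{Proof Details}\label{sec:details}

\begin{proof}[Proof of Lemma~\ref{lem:kronecker}]
Let \(m_0=\lfloor y/\mach\rfloor\), and choose \(m\in\{m_0,\dots,m_0+P\}\) to
minimize the distance. Clearly \(m\mach\to y\). Kronecker's theorem
(\cite[Theorem 442]{HW79}) states that, under our independence hypothesis, the
positive integer multiples of \(\omega^*\) are dense in \(\R^N/\Z^N\). Given
\(\delta>0\), there is thus a \(K\) such that \(\{i\omega^*:0\le i\le K\}\) comes
within \(\delta\) of every point of this torus. For large \(P\) we have
\(P\ge K\), and \(\{i\omega:0\le i\le K\}\) comes within \(2\delta\) of every
point. The same is true of its translate by \(m_0\omega+\theta\). So the minimal
distance is eventually at most \(2\delta\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
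With \(\Delta b_j=b_{j+1}-b_j\), we have \(b_j^{(m)}(s)=(1+s\Delta)^{n-m}b_j\).
Both sides in (a) equal \((1+s\Delta)^{n-m}(1+z\Delta)^mb_0\).

For (b), set \(s=s_0\) in this expression. We obtain a polynomial in \(z\) of
degree at most \(m\), with Bernstein coefficients \(b_j^{(m)}(s_0)\). For
\(i\le m\), its \(i\)th derivative at \(z=s_0\) is
\(\frac{m!}{(m-i)!}\Delta^i(1+s_0\Delta)^{n-i}b_0\), which is a positive multiple
of \(p^{(i)}(s_0)\). So this polynomial is zero exactly when \(m<\mu\).

For (c), let \(x_j=b_j^{(\mu)}\), \(k=n-\mu\) and \(r_0=1-s_0\). By (b), we have
\(r_0x_j(s_0)+s_0x_{j+1}(s_0)=0\) for \(j<\mu\), and the \(x_j(s_0)\) are not all
zero. So none of them is zero. The formula for \(x_j\) also gives
\[
(1-s)x_j'+sx_{j+1}'=k(x_{j+1}-x_j).
\]
Evaluate this at \(s_0\) and divide by \(r_0x_j(s_0)=-s_0x_{j+1}(s_0)\). The
result is
\[
\frac{x_{j+1}'(s_0)}{x_{j+1}(s_0)}-\frac{x_j'(s_0)}{x_j(s_0)}=\frac{k}{r_0s_0}.
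\]
If \(k\ge1\), the logarithmic derivatives of the \(x_j\) at \(s_0\) are distinct,
so no two \(x_j\) are proportional.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use the notation of Lemma~\ref{lem:step}, and we will arrange that
\(\widehat r=r+\xi\mach\). Start from the following target values, with
\(x_*=(1+1/\rho)Z\).
\[
\begin{array}{c|cccc}
 & \xi & Z & \alpha & \beta\\ \hline
t<0 & 0 & 1 & 1 & \rho-1\\
t=0 & 0 & 1 & 1 & -1\\
t=1 & 1/2 & 1 & 3/2 & -1\\
t=2 & 1/2 & 6/5 & 7/4 & -1\\
t\ge3 & 1/2 & 1 & 3/2-1/\rho & -1
\end{array}
\]
Each row satisfies \eqref{parity}, together with \(0<\alpha-\xi x_*\le1\),
\(-1\le\beta<0\) and \(\alpha-\beta=2C_tZ\). Replace \((Z,\alpha,\beta)\) by
\((Z+\delta,\alpha-\delta,\beta+\rho\delta)\) for a small \(\delta>0\), and
update \(x_*\). This preserves \eqref{parity} and gives
\begin{equation}\label{strict}
1<Z<2,\qquad|\alpha-\xi x_*|<1,\qquad|\beta|<1,\qquad\alpha-\beta>2CZ.
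\end{equation}

\emph{Choice of \(s\).} Take a large integer \(e\) and a transcendental
\(\lambda_*\) near \(1\). Define \(s_*\) by \(1-(1+\rho)s_*=2^{-e}\lambda_*\),
and put \(r_*=1-s_*\) and \(\sigma_*=\rho s_*\). As \(e\to\infty\), both
\(r_*x_*\) and \(\sigma_*x_*\) tend to \(Z\). By \eqref{strict}, we can fix \(e\)
and \(\lambda_*\) so that \(0<s_*<1/(1+\rho)\), the value of \(\phi\) at \(s_*\)
exceeds \(\Phi\), and
\begin{gather}
r_*\lambda_*^kx_*,\ \sigma_*\lambda_*^kx_*\in(1,2),\qquad
|\alpha-\xi\lambda_*^kx_*|<1\qquad(0\le k<n),\label{window}\\
(\alpha-\beta)\sum_{k=0}^{n-1}\lambda_*^{-k}>2nCr_*x_*.\label{margin}
\end{gather}
For large \(P\), let \(s=2\mach\lfloor s_*/(2\mach)\rfloor+\xi\mach\). If
\(\xi=0\), both \(s\) and \(r\) lie in \(\F\). If \(\xi=1/2\), then \(s<1/2\), so
\(s\in\F\) by (F2). In that case \(r\) lies halfway between two elements of
\(\F\), of which the upper one is even. In both cases \(\widehat r=r+\xi\mach\).
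Put \(\lambda=2^ed\), so that \(\lambda\to\lambda_*\).

\emph{Choice of \(b_0\).} Fix a power of two \(G>x_*\). For \(b_0=mG\mach\) with
\(m\in\Z\), define
\[
Y_k=\lambda^kb_0+2^e\mach(\alpha-\beta)\sum_{i<k}\lambda^i.
\]
Let \((\nu,\zeta)=(r,\alpha)\) if \(t\ge0\), and \((\nu,\zeta)=(\sigma,\beta)\)
if \(t<0\). For \(0\le k<n\) we can write
\((\nu Y_k+\mach\zeta)/(2\mach)=m\omega_k+\theta_k\), where
\(\omega_k=G\nu\lambda^k/2\) and \(\theta_k\) does not depend on \(m\). The limit
of \(\omega_k\) is a polynomial in \(\lambda_*\) of degree \(k+1\) with rational
coefficients. So Lemma~\ref{lem:kronecker} applies, and we can choose \(m\) so
that
\begin{equation}\label{phase}
b_0\to x_*,\qquad
\operatorname{dist}(\nu Y_k+\mach\zeta,\,2\mach\Z)=o(\mach)\qquad(0\le k<n).
\end{equation}
By (F2), \(b_0\in\F\) for large \(P\).

\emph{The computed values.} Let \(X_k=2^{ek}\widehat b_0^{(n-k)}\in\F\), so that
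\(X_{k+1}=2^e\Psi(X_k)\). We show by induction that \(X_k=Y_k+o(\mach)\). This is
clear for \(k=0\). Assume it for some \(k<n\). Then \(X_k\to\lambda_*^kx_*>1\),
so \(X_k\in2\mach\Z\) for large \(P\). We have
\[
\rho(rX_k+\mach\alpha)+(\sigma X_k+\mach\beta)
=\rho X_k+\mach(\rho\alpha+\beta).
\]
Use this identity as it stands if \(t\ge0\), and divided by \(\rho\) if \(t<0\).
Together with \eqref{parity} and \eqref{phase}, it shows that there are
\(W,W'\in2\mach\Z\) with
\[
W=rX_k+\mach\alpha+o(\mach),\qquad W'=\sigma X_k+\mach\beta+o(\mach).
\]
By \eqref{strict} and \eqref{window}, for large \(P\) the products
\(\widehat rX_k\) and \(\sigma X_k\) lie in \((1,2)\), at distances less than
\(\mach\) from \(W\) and \(W'\), respectively. So they round to \(W\) and \(W'\),
and the subtraction is exact by (F4). Hence
\[
X_{k+1}=2^e(W-W')=\lambda X_k+2^e\mach(\alpha-\beta)+o(\mach)
=Y_{k+1}+o(\mach).
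\]

The signed relative error of the result is therefore
\[
\frac{X_n}{\lambda^nb_0}-1
=\frac{2^e\mach}{\lambda_*x_*}(\alpha-\beta)\sum_{k=0}^{n-1}\lambda_*^{-k}
+o(\mach).
\]
On the other hand, \(|\phi|+1=2^{e+1}r/\lambda\), so
\[
\left(1+C(|\phi|+1)\mach\right)^n-1
=\frac{2^e\mach}{\lambda_*x_*}\,2nCr_*x_*+o(\mach).
\]
By \eqref{margin}, the first quantity exceeds the second for all large \(P\).
\end{proof}

\end{document}
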